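\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}

\title{The optimal grouping of big data with random noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A function is sampled at $L$ equidistant points with Gaussian noise of fixed variance. The samples are divided into $M$ groups of equal size, and only the group means are stored. We ask how the groups should be chosen, allowing them to be drawn at random. For the recovery of the $j$-th derivative in $L^q$ over the unit ball of $W^{k,p}(0,1)$, where $0\le j<k$, $1\le p\le2$ and $p\le q<\infty$, we determine the minimax error up to constant factors for all $L$ and $M$. Suitably interlaced groups are as accurate, in order, as any $M$ nonadaptive linear statistics. The answer changes on the line $p(k+1)=q(j+1)$, where an optimal grouping is obtained from a knockout tournament. For example, in $L^2$ over functions of bounded variation, order $L^{1/3}\log^2L$ groups are necessary and sufficient to keep the rate of the full data, while consecutive groups need at least order $L^{2/3}$.
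\end{abstract}

\maketitle

\section{\bf Introduction}

Instruments often deliver far more samples than can be stored or passed to a regularization method, and each sample may carry a large random error. Averaging addresses both difficulties. It shortens the data and reduces the variance, at the cost of one addition per sample. It also destroys information, so one needs to know how many averages must be kept.

For numerical differentiation this was studied by Cheng, Zhang and Zhong \cite{czz}. They divide $L=MN$ samples of $y\in H^k(0,1)$ into $M$ groups of $N$ consecutive samples and apply Tikhonov regularization to the group means. Their $L^2$ error bound for $y^{(j)}$ has order $M^{-(k-j)}+(\sigma^2/N)^{(k-j)/2k}$, which leads to $M\asymp L^{1/(2k+1)}$. Related reductions were developed for scattered data \cite{zcz} and for integral equations \cite{gj}.

Every other partition into $M$ groups leaves the same number of means with the same variance. This raises our question: \emph{which samples should be put in the same group?} A narrow oscillation inside a group of consecutive samples leaves no trace in its mean. Interlaced groups can detect it, but they mix it with noise from the whole interval.

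Two limiting cases are well understood. With all samples kept, the minimax rates over Sobolev and Besov classes are classical \cite{nem,djkp,mg}, and their dependence on the noise level is studied in \cite{dnpps}. Without noise, the power of $M$ linear measurements is described by widths and their randomized versions \cite{kashin,mathe,heinrich,donoho,knw}. In between, compression amplifies noise already present in the data. For sparse vectors this is known as noise folding \cite{ae}. We are not aware of a result giving the Sobolev rate jointly in $L$ and $M$ when $p<q$, even for unrestricted linear measurements.

In this manuscript we find this rate for $W^{k,p}$ and error in $L^q$, where $1\le p\le2$ and $p\le q<\infty$. It is given by \eqref{rate} below. There are two main points. First, the rate has a noise folding term, which creates a critical line $p(k+1)=q(j+1)$ different from the classical one. Second, the means of a random grouping attain the lower bound for all nonadaptive linear measurements, with every logarithm included. On the critical line this requires the same samples to locate a singularity at all scales at once. We achieve that by a tournament among the dyadic intervals containing a sample.

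Several tools are borrowed. We use the hashing and median estimator of \cite{ccf}, applied level by level as in \cite{cm}, and the adaptive partitions of \cite{bs}. The tournament uses Owen's scrambling \cite{owen} and complex Riesz products \cite{sz}. Combining a trace bound with Fano's inequality follows \cite{cd}.

Section 2 formulates the problem and lists the standard facts that we need. Section 3 proves the lower and upper bounds and gives the optimal choice of $M$. Section 4 summarizes the algorithm in the simplest critical case, and Section 5 contains examples.

\section{\bf Problem description and some basic results}

\subsection{Formulation of the problem}
We observe
\[
\widetilde y_\nu=y(\nu/L)+\eta_\nu,\qquad \nu=1,\dots,L,\quad L\ge2,
\]
where the $\eta_\nu$ are independent centered Gaussian variables of variance $\sigma^2>0$. Fix integers $0\le j<k$ and exponents $1\le p\le2$, $p\le q<\infty$, and put
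\[
\mathcal F=\{y\in W^{k,p}(0,1):\ \|y\|_p+\|y^{(k)}\|_p\le1\}.
\]
The constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $k,j,p,q,\sigma$.

Let $L=MN$. A \emph{grouping} is a partition of $\{1,\dots,L\}$ into $M$ sets of size $N$. It may be drawn at random, independently of the data. An estimator $\widehat f$ is a function of the $M$ group means and of the random choices. Define
\[
\cR_{\rm grp}=\inf\ \sup_{y\in\mathcal F}\ \E\|\widehat f-y^{(j)}\|_q ,
\]
the infimum being over random groupings and estimators. Define $\cR_{\rm lin}$ in the same way, with the group means replaced by any $M$ linear functionals of the data, chosen at random and independently of the data. Define $\cR_{\rm con}$ using partitions into $M$ sets of consecutive samples, of arbitrary and possibly random sizes. Clearly $\cR_{\rm lin}\le\cR_{\rm grp}$.

Put
\[
\beta=k+1-\tfrac1p,\qquad \gamma=j+1-\tfrac1q,\qquad \mu=\beta-\gamma>0 ,
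\]
and
\begin{equation}\label{rate}
\Psi=M^{-(k-j)}+L^{-\frac{k-j}{2k+1}}+\Big(\frac{\log L}{L}\Big)^{\frac{\mu}{2\beta-1}}+\Big(\frac{\log^\kappa L}{LM}\Big)^{\frac{\mu}{2\beta}} .
\end{equation}
Here $\kappa=2$ in the \emph{critical case} $p(k+1)=q(j+1)$, and $\kappa=1$ otherwise. In the critical case $p\beta=q\gamma$ and $\mu/\beta=1-p/q=(k-j)/(k+1)$.

The reconstruction is based on local averages. Let $\D_l$ be the set of the $n=2^l$ dyadic intervals of level $l$. A dyadic interval $J\subset I$ has \emph{depth} $t$ in $I$ if $|J|=2^{-t}|I|$. Let $P_Iy$ be the polynomial of degree less than $k$ with the same integrals as $y$ over the first $k$ intervals of depth $k-1$ in $I$. It is well defined, because a polynomial with $k$ such integrals equal to zero has $k$ roots. Put
\[
E(I)=|I|^\beta\|y^{(k)}\|_{L^p(I)},\qquad\text{so that}\quad \sum_{I\in\D_l}E(I)^p\le n^{-\beta p}.
\]
Write $\TV_I$ for the total variation on $I$. Since $P_I$ reproduces polynomials, Taylor's formula and scaling give
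\begin{equation}\label{taylor}
|I|\,\TV_I(y-P_Iy)\lesssim E(I),\qquad \|(y-P_Iy)^{(j)}\|_{L^q(I)}\lesssim|I|^{-\gamma}E(I).
\end{equation}
On each half $I'$ of $I$, expand $P_{I'}y-P_Iy$ in scaled monomials and differentiate. Telescoping gives, in $L^q$,
\begin{equation}\label{expansion}
y^{(j)}=(P_{[0,1]}y)^{(j)}+\sum_Ic_I\psi_I^*,\qquad c_I=\int y\psi_I,\qquad |\psi_I^*|\lesssim|I|^{-j-1}1_I .
\end{equation}
Each $I$ contributes $2k$ terms. They are treated separately and in the same way, so we suppress their index. The function $\psi_I$ satisfies $|\psi_I|\lesssim1_I$, is constant on the intervals of depth $k$ in $I$, and is orthogonal to polynomials of degree less than $k$. In particular $|c_I|\lesssim E(I)$.

\subsection{Some results in statistics and discrepancy theory}
We use Fano's inequality in the following form. Let $\vartheta_1,\dots,\vartheta_s$ be independent and uniform on sets of $2g\ge4$ elements. Suppose that a vector $v(\vartheta)$ is observed in white Gaussian noise of variance $\sigma^2$. Then any guess of $\vartheta$ has an expected proportion of wrong coordinates at least
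\begin{equation}\label{fano}
\frac12-\frac{\E|v(\vartheta)|^2}{2\sigma^2s\log g}.
\end{equation}
Indeed, the mutual informations between the data and the $\vartheta_i$ add up to at most $\E|v|^2/2\sigma^2$.

A martingale sum $Y$ whose increments are bounded by numbers $b_i$ satisfies $\E Y^4\lesssim(\sum b_i^2)^2$, by Azuma's inequality. If also $\E Y^2\gtrsim\sum b_i^2$, then the Paley--Zygmund inequality gives
\begin{equation}\label{pz}
\Pb\big(|Y+x|\ge\tfrac12(\E Y^2)^{1/2}\big)\ge c\qquad\text{for every }x\in\mathbb R.
\end{equation}

\begin{theorem}[Tijdeman \cite{tij}]\label{tijdeman}
Let $v_{a\nu}\ge0$ be a finite array with $\sum_av_{a\nu}=1$ for $\nu=1,\dots,L$. There is a partition $(S_a)$ of $\{1,\dots,L\}$ such that, for all $a$ and $\nu$,
\[
\Big|\#(S_a\cap[1,\nu])-\sum_{\nu'\le\nu}v_{a\nu'}\Big|<1 .
\]
\end{theorem}

\section{\bf Main theoretical results}

\subsection{Lower bounds}

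\begin{theorem}\label{lower}
Under the assumptions of Section 2.1, $\cR_{\rm lin}\gtrsim\Psi$ and $\cR_{\rm con}\gtrsim M^{-\mu}$.
\end{theorem}

\begin{proof}
Our priors do not depend on the functionals, so we may regard the functionals as fixed. Observing them amounts to observing $\Pi\widetilde y$, where $\Pi$ is an orthogonal projection of rank at most $M$.

{\bf Step 1:} Test functions.

Let $L_1$ be the power of two in $(L/2,L]$. In this proof only, $\D_l$ consists of the dyadic subintervals of $[0,L_1/L]$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$, odd about $1/2$, with $|\varphi|\le1$. Let $\varphi_I$ be its copy on $I$, and let $v_I\in\mathbb R^L$ be the vector of samples of $\sqrt{n/L}\,\varphi_I$. Then $|v_I|\le1$. The entries of $v_I$ add up to zero, and $v_I=0$ if $n\ge L_1$.

If $J$ has depth $t$ in $I$, the zero sum and the smoothness of $\varphi$ give $|\langle v_I,v_J\rangle|\lesssim2^{-3t/2}$. So the Gram matrix of all the $v_I$ has bounded absolute row sums, and hence bounded norm. It follows that
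\begin{equation}\label{trace}
\Gamma_n:=\sum_{I\in\D_l}|\Pi v_I|^2\le\min(M,n),\qquad \sum_l\Gamma_{2^l}\lesssim M .
\end{equation}

{\bf Step 2:} Invisible functions.

Take $n\in[2M,4M)$ and $y_\vartheta=\sum_{I\in\D_l}\vartheta_I\varphi_I$, with $\vartheta$ uniform on the Euclidean sphere of radius $cn^{1/2-k}$. Since $p\le2$, we have $y_\vartheta\in\mathcal F$. Let $\Pi_0$ be the orthogonal projection onto the space of those $\vartheta$ whose sample vector is annihilated by $\Pi$. Its rank is at least $n/2$. The reflection $\vartheta\mapsto\vartheta-2\Pi_0\vartheta$ preserves the prior and the law of the data. Hence the Bayes risk is at least
\[
\E\|y^{(j)}_{\Pi_0\vartheta}\|_q\gtrsim n^{j-1}\E\|\Pi_0\vartheta\|_{\ell^1}\gtrsim n^{j-1-k}\sum_I(\Pi_0)_{II}^{1/2}\gtrsim M^{-(k-j)} .
\]

For consecutive groups take $y=\pm cn^{1-\beta}\varphi_I$, with a uniform sign and uniform $I\in\D_l$. With probability at least $1/2$, the samples interior to $I$ all lie in one group. The group means then do not depend on the sign. This gives $\cR_{\rm con}\gtrsim n^{-\mu}$.

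{\bf Step 3:} Functions hidden by noise.

By Step 2 we may assume that $L$ is large. Divide $\D_l$ into $s$ blocks of $g=n/s\ge2$ intervals. In each block choose an interval and a sign, uniformly and independently, and let $y=\lambda n\sum\pm\varphi_I$. Then $y\in\mathcal F$ if $\lambda n^\beta s^{1/p}$ is small enough. Given $\widehat f$, guess in each block the candidate whose $j$-th derivative is nearest to $\widehat f$. By \eqref{fano},
\begin{equation}\label{bayes}
\E\|\widehat f-y^{(j)}\|_q\gtrsim\lambda n^\gamma s^{1/q}\Big(\frac12-\frac{\lambda^2L\Gamma_n}{2\sigma^2\log g}\Big)_+ .
\end{equation}
We make the following choices, each with a small constant $c$, and use \eqref{trace}.
\begin{itemize}
\item $g=2$, $n\asymp L^{1/(2k+1)}$, $\lambda=cn^{-k-1}$. This gives the second term of $\Psi$.
\item $s=1$, $n\asymp(L/\log L)^{1/(2\beta-1)}$, $\lambda=cn^{-\beta}$. This gives the third term.
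\item $s=1$, $n\asymp(LM/\log L)^{1/(2\beta)}$, $\lambda=cn^{-\beta}$. This gives the fourth term with $\kappa=1$.
\end{itemize}

In the critical case define $n_1$ by $n_1^{-\beta}=\log L/\sqrt{LM}$, and put $\lambda=cn_1^{-\beta}$. Choose the level uniformly among those with $n_1^{1-1/(4\beta p)}\le n\le n_1$. Let $s$ be the largest power of two not exceeding $(n_1/n)^{\beta p}$. There are $\asymp\log L$ such levels. For each of them $g\ge n_1^{1/2}$ and $\lambda n^\gamma s^{1/q}\asymp cn_1^{-\mu}$. By \eqref{trace}, the mean of $\Gamma_n$ is $O(M/\log L)$. So the mean of the subtracted term in \eqref{bayes} is $O(c^2)$, and the risk is $\gtrsim n_1^{-\mu}$. This is the fourth term with $\kappa=2$.
\end{proof}

\subsection{Construction of the groups}
We first describe functionals that can be read from group means. Let $M\ge8$, and let $M_1$ be the power of two in $(M/8,M/4]$.

\begin{lemma}\label{realize}
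Let $(g_a)$ be at most $M/8$ functions of mean zero with $\sum_a|g_a|\le1/4$. There is a grouping whose means provide the following Gaussian estimates for every $y\in\mathcal F$.
\begin{enumerate}
\item Independent estimates of $\int_Iy$ for the dyadic $I$ of length $1/M_1$. Their variances are $O(1/(LM))$, and their absolute biases add up to $O(1/L)$.
\item Estimates of $\int yg_a$ with bias $O(1/L)$ and variance $O((\|g_a\|_1+1/M)/L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the functions $(M_1/M)1_I$ and $(\pm g_a)_++x_a$. Choose the constant $x_a\in[0,1/M)$ so that the common integral of the last two is a multiple of $1/M$. The sum of all these functions is at most $3/4$. Add one more function to make the sum equal to $1$.

For each such function $v$ put $v_\nu=L\int_{(\nu-1)/L}^{\nu/L}v$, and apply Theorem \ref{tijdeman}. Since $L\int v$ is a multiple of $N$, the corresponding set $S$ has exactly $L\int v$ elements. Cut it into groups of size $N$. Then $L^{-1}\sum_{\nu\in S}\widetilde y_\nu$ is computable from the group means, and its variance is $\sigma^2L^{-1}\int v$.

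The discrepancy in Theorem \ref{tijdeman} vanishes before and after the support of $v$, since it is an integer there. Summation by parts gives
\[
\Big|\frac1L\sum_{\nu\in S}y(\nu/L)-\int yv\Big|\le\frac2L\TV_{I_v}(y),
\]
where $I_v$ is the smallest interval with endpoints on the grid that contains the support of $v$. In (1) these intervals have bounded overlap. For (2), subtract the two estimates belonging to $g_a$.
\end{proof}

Next we estimate many functionals from few groups. Let $g_I$, $I\in\D_l$, have mean zero and $\|g_I\|_1\lesssim1/n$. Let $0<w\le1$ and $m=\lceil w\min(M,n)\rceil$. Partition $\D_l$ uniformly at random into $m$ classes whose sizes differ by at most one. For each class form the function $w\sum\pm g_I$, with independent fair signs. A \emph{sketch of weight $w$} consists of $2b-1$ independent repetitions of this construction. The integer $b$ is a constant, to be fixed later.

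\begin{lemma}\label{sketch}
Suppose that the functions of a sketch are among those of Lemma \ref{realize}. Then the numbers $x_I=\int yg_I$ have estimates $\widetilde x_I$ such that, for $t>0$,
\[
\Pb(|\widetilde x_I-x_I|>t)\le C\exp\big(-ct^2w^2L\min(M,n)\big)+C\Big(\frac{\|x\|_{\ell^p}^p}{mt^p}\Big)^b .
\]
\end{lemma}

\begin{proof}
In each repetition, take the estimate for the class of $I$ and divide it by $\pm w$, using the sign of $I$. The result is $x_I$, plus a signed sum of the other $x_J$ in the class, plus a measurement error.

Given the design, the measurement error is Gaussian. By Lemma \ref{realize}, its mean and standard deviation are $O(w^{-1}(L\min(M,n))^{-1/2})$. Two given intervals share a class with probability at most $1/m$. Since $p\le2$, the signed sum has $p$-th absolute moment at most $\|x\|_{\ell^p}^p/m$.

Let $\widetilde x_I$ be the median over the repetitions. If its error exceeds $t$, then either some measurement error exceeds $t/2$, or $b$ of the independent signed sums do. Markov's inequality completes the proof.
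\end{proof}

To add up the errors in \eqref{expansion}, put
\[
\cN(\epsilon)=\Big\|\sum_I\epsilon_I|I|^{-j-1}1_I\Big\|_q,\qquad \Delta(\theta)=p(\beta-\theta)-q(\gamma-\theta).
\]
Note that $\Delta(0)=p(k+1)-q(j+1)$ and $\Delta(\beta)>0$.

\begin{lemma}\label{sum}
Let $y\in\mathcal F$ and $\theta<\beta$.
\begin{enumerate}
\item If $\Delta(\theta)>0$ and $K$ is a power of two, then
\[
\cN\big(\min\{E(I),K^{-k-1}(K|I|)^\theta\}1_{\{|I|\le1/K\}}\big)\lesssim K^{-(k-j)} .
\]
\item If $\Delta(\theta)\le0$ and $t>0$, then $\cN\big(\min\{E(I),t|I|^\theta\}\big)\lesssim t^{\mu/(\beta-\theta)}$.
\end{enumerate}
Here the constants may also depend on $\theta$.
\end{lemma}

\begin{proof}
(1) Use $\min(E,T)^q\le E^pT^{q-p}$. Level $l$ then contributes at most $K^{-(k-j)}(K/n)^{\Delta(\theta)/q}$, which is summable.

(2) The assumptions imply $\theta<\gamma$. Call $I$ heavy if $E(I)>t|I|^\theta$, and light otherwise. There are finitely many heavy intervals, and their ancestors are heavy. If $[0,1]$ is light, summing over the levels gives $\cN\lesssim\min(1,t)$, which suffices.

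Otherwise, let $I$ be a maximal light interval. Its ancestors contribute $O(t|I|^{\theta-\gamma})$ to the norm in $L^q(I)$. Its subintervals of depth $u$ contribute at most $2^{-\mu u}t|I|^{\theta-\gamma}$. These intervals $I$ partition $[0,1]$, and their parents are heavy. Summing geometric series along chains of ancestors, we get
\[
\cN^q\lesssim t^q\sum_{I\text{ heavy}}|I|^{-q(\gamma-\theta)}\lesssim t^q\sum_{I\text{ minimal heavy}}\Big(\frac{\|y^{(k)}\|_{L^p(I)}}t\Big)^{\frac{q(\gamma-\theta)}{\beta-\theta}} .
\]
The last exponent is at least $p$, and the minimal heavy intervals are disjoint. The claim follows.
\end{proof}

\subsection{The tournament}
Away from the critical line it will suffice to sketch the $c_I$ and apply a threshold. On the line, that threshold is too large by a factor $\sqrt{\log L}$. We therefore construct additional statistics, which confirm the position of a large coefficient at every scale.

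Put $A=4k+8$, $Q=4A$ and $B_r=Q^r$, and let $\Lambda=Q^R$ with $R\ge1$. Let $h_J$ equal $1$ on the left half of $J$, $-1$ on the right half, and $0$ elsewhere. Write $f_J=\int fh_J$. Attach independent fair signs $\xi_J$ to the dyadic intervals, and define the \emph{digits}
\[
\varepsilon_l=\sum_{J\in\D_l}\xi_Jh_J .
\]
The digits are independent fair signs in two senses: as functions of $x$ for fixed $\xi$, and as random variables for fixed $x$. Also choose independent offsets $\upsilon_r$, uniform on $\{0,\dots,B_r-1\}$.

At each point $x$, the levels $0,\dots,\Lambda-1$ play a knockout tournament of $R$ rounds. Round $r$ has one match for each block of levels $[o,o+B)$, where $B=B_r$ and $B$ divides $o$. Its players $a=0,\dots,Q-1$ are the winners of the $Q$ sub-blocks of length $B/Q$. For $l$ in the \emph{window} $W=[o+2B,o+5B)$ put
\[
\omega_l=\prod_{l'\in W,\ l'<l}\Big(1+\frac{\ii\varepsilon_{l'}}{\sqrt B}\Big),\qquad
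Z_a=\frac1{6\sqrt B}\sum_{l\in W}\varepsilon_l\re(\ii^a\omega_l).
\]
We write $\omega_J$ for the constant value of $\omega_l$ on $J\in\D_l$. All partial products have modulus in $[1,5]$, and $\ii B^{-1/2}\sum\varepsilon_l\omega_l$ telescopes to the full product minus $1$. Hence $|Z_a|\le1$. Also $\sum_aZ_a=0$.

Cut $[0,1)$ into consecutive pieces of lengths $(1+Z_a)/Q$. Read the $AB$ digits starting at level $o+AB+\upsilon_r$ as a binary fraction; we call them the \emph{deciding digits}. The player whose piece contains this fraction wins the match.

For a level $l$, consider the indicator that the round $r$ match of its block is won by the player from its sub-block. The integral of this indicator is within $2^{-AB_r}$ of $1/Q$. Let $F_{r,l}$ be the indicator divided by its integral. It depends only on $\upsilon_r$ and on digits with levels in
\[
\mathcal W_{r,l}=(l+B_r,\ l+B_{r+1}] ,
\]
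and these ranges are disjoint for different $r$. Moreover $\prod_{s\le r}F_{s,l}$ is either $0$ or $\asymp B_r$. For $U\in\D_l$ put $y^U=y-P_Uy$, and define
\[
G_U=1_U\prod_{r=1}^RF_{r,l},\qquad X_U=\int y^UG_U=\int yg_U .
\]
The last equality defines $g_U$. Since $\int G_U=|U|$, we have $|g_U-G_U|\lesssim1_U$. Exactly one level wins the tournament at each point. Therefore
\begin{equation}\label{budget}
\int g_U=0,\qquad\|g_U\|_1\lesssim|U|,\qquad\sum_{l<\Lambda}\sum_{U\in\D_l}|g_U|\lesssim\Lambda .
\end{equation}

Expand $G_U=1_U+\sum_{J\subset U}\xi_Jd_Jh_J$. If the level of $J$ lies in $\mathcal W_{s,l}$, then
\begin{equation}\label{dJ}
d_J=d_J'\prod_{s'<s}F_{s',l}\big|_J ,
\end{equation}
where $\xi_Jd'_J$ is the coefficient of $h_J$ in $F_{s,l}$. All other $d_J$ vanish. The number $d'_J$ depends only on $\upsilon_s$ and on the signs of the strict ancestors of $J$ with levels in $\mathcal W_{s,l}$. It vanishes outside the window and the deciding levels, and
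\begin{equation}\label{increments}
d'_J=\frac{\re(\ii^a\omega_J)}{6\sqrt{B_s}}+O(2^{-AB_s})\ \text{ in the window},\qquad \E (d_J')^2\lesssim\frac1{B_s}\ \text{ always}.
\end{equation}
Here $a$ is the number of the sub-block of $l$. The first formula follows by integrating out the deciding digits. For the second, the increments at the successive deciding digits have second moments adding up to at most $\int F_{s,l}^2\lesssim1$, and we average over $\upsilon_s$.

If $J$ has depth $t$ in $U$, then $|d_J|\lesssim t$ by \eqref{dJ}. By \eqref{taylor}, the numbers $|y^U_J|$ of depth $t$ add up to $O(2^{-t}E(U))$. Thus
\begin{equation}\label{XU}
X_U=\sum_{J\subset U}\xi_Jd_Jy_J^U+\int_Uy^U,\qquad |X_U|\lesssim E(U).
\end{equation}

Now fix an interval $I$ of level less than $\Lambda$, and a number $\rho>0$. Consider a round $r$ for which the level of $I$ is at least $4B$, where $B=B_r$. Take the match for which that level lies in $[o+3B,o+4B)$. Let $U^*$ and $V$ be the ancestors of $I$ of levels $o$ and $o+2B$.

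The players of this match are determined by digits of levels below $o+2B$, so they are constant on $V$. Let $U_0,\dots,U_{Q-1}$ be the ancestors of $I$ at the levels of these players. We call them the \emph{witnesses} of $I$ in round $r$. The round is \emph{regular} for $I$ if $E(U^*)\le2^{(A-2)B}\rho$.

\begin{lemma}\label{witness}
Let $|c_I|=\lambda\rho$ with $\lambda\ge C$, and let $\mathcal S$ be a set of consecutive rounds that are regular for $I$. Then $\mathcal S$ has a nonrandom partition with the following properties. Each part carries an integer index $m$ with $2^m\ge c\lambda$, and at most $C$ parts share an index. For each part, with probability at least $c$,
\begin{equation}\label{large}
\max_a|X_{U_a}|\ge c\,2^m\rho\sqrt{B_r}\qquad\text{for all $r$ in the part simultaneously}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cA_r$ and $\cB_r$ be the sets of dyadic intervals of level less than $o+5B$ that are contained in $U^*$ and in $V$, respectively. With $\dist$ the distance in the dyadic tree,
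\begin{equation}\label{balls}
\{J:\dist(I,J)\le B_r\}\subset\cB_r\subset\cA_r\subset\{J:\dist(I,J)\le9B_r\}.
\end{equation}
Put $H_r=\min_\pi\sum_{J\in\cB_r}(y-\pi)_J^2$, the minimum being over polynomials of degree less than $k$. By \eqref{balls}, $H_r$ is nondecreasing. The function $\psi_I$ is a bounded combination of the $h_J$ of depth less than $k$ in $I$, and it is orthogonal to $\pi$. Hence $H_r\gtrsim\lambda^2\rho^2$.

Give round $r$ the index $m$ if $4^m\rho^2\le H_r<4^{m+1}\rho^2$. Then $2^m\ge c\lambda$. As $\lambda$ is large, terms of size $O(\rho)$ can be absorbed in \eqref{large}.

{\bf Step 1:} A single round.

Apply \eqref{XU} to $U=U_a$. The coefficients $d_J$ vanish on the levels in $[o+5B,o+AB)$. By regularity, the levels from $o+AB$ on contribute $O(B2^{-(A-1)B}E(U^*))=O(\rho)$. The error term in \eqref{increments} also contributes $O(\rho)$. Thus
\begin{equation}\label{split}
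X_U=\alpha_a\sqrt B\sum_{J\in\cB_r}\xi_J\re(\ii^a\omega_J)y^U_J+\sum_{\substack{J\in\cA_r\setminus\cB_r\\J\subset U}}\xi_Jd_Jy^U_J+\int_Uy^U+O(\rho),
\end{equation}
where $\alpha_a\asymp1$ by \eqref{dJ}.

Condition on the offsets and on the signs outside $\cB_r$. This fixes $U$, $\alpha_a$, and the second and third terms. For $J$ of depth $t$ in $V$,
\[
\E(\re\omega_J)^2=\tfrac12\big[(1+1/B)^t+(1-1/B)^t\big]\ge1 .
\]
So for $a=0$ the first sum is a martingale sum with increments bounded by $5|y^U_J|$, and its variance is at least $\sum_{\cB_r}(y_J^U)^2\ge H_r$. By \eqref{pz}, the conclusion holds for any part consisting of one round.

{\bf Step 2:} Comparison with a random walk.

Fix $m$, and let $r_1$ be the last round of index $m$. Put $f=y-\pi$, where $\pi$ attains $H_{r_1}$. For the rounds of index $m$ define
\[
S_r=\sum_{J\in\cB_r}\xi_Jf_J,\qquad \delta_r=\sum_{J\in\cA_r}f_J^2\Big(\frac{1+\dist(I,J)}{B_r}\Big)^{1/2}.
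\]
We claim that
\begin{equation}\label{walk}
B_r^{-1/2}\max_a|X_{U_a}|\ge c|S_r|-e_r-C\rho,\qquad\E e_r^2\lesssim\delta_r .
\end{equation}
We make three changes in \eqref{split} and estimate the effect of each.

First, we replace $y^U_J$ by $f_J$ and omit $\int_Uy^U$. We have $y^U=f-P_Uf$. Both $P_Uf$ modulo constants and $\int_U(f-P_Uf)$ are determined by the $f_J$ of depth less than $k$ in $U$. By scaling,
\[
|U|\TV_U(P_Uf)+\Big|\int_Uy^U\Big|\lesssim\Big(\sum_{J\in\cA_r}f_J^2\Big)^{1/2}\le(B\delta_r)^{1/2}.
\]
The multipliers at depth $t$ are $O(t)$. As in \eqref{XU}, the total change is therefore $O((B\delta_r)^{1/2})$.

Second, we omit the sum over $\cA_r\setminus\cB_r$. For $l\in[o,o+B)$ and $s\le r$, let $Y_{l,s}$ be the part of this sum with levels in $\mathcal W_{s,l}$, formed for the ancestor $U$ of $I$ of level $l$. This ancestor is a witness only if $F_{s',l}\ne0$ on $I$ for all $s'<r$ with $s'\ne s$. That event has probability $O(1/B)$. It is determined by the offsets other than $\upsilon_s$ and the signs with levels outside $\mathcal W_{s,l}$. Given these, the terms of $Y_{l,s}$ are orthogonal. By \eqref{dJ}, \eqref{increments} and \eqref{balls}, its conditional second moment is
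\[
O\Big(B_s\sum_{J\in\cA_r\setminus\cB_r}f_J^2\Big)=O(B_s\delta_r).
\]
Summing over the $B$ values of $l$ gives $\E\sum_l1_{\{U\text{ is a witness}\}}Y_{l,s}^2\lesssim B_s\delta_r$. By Minkowski's inequality in $s$, the omitted sums of the $Q$ witnesses have total second moment $O(B\delta_r)$.

Third, we replace $\omega_J$ by $\omega_I$. It suffices to show that
\[
\E\Big|\sum_{J\in\cB_r}\xi_Jf_J(\omega_J-\omega_I)\Big|^2\lesssim\delta_r .
\]
The terms for which $J$ is not a strict ancestor of $I$ are orthogonal. Since $\E|\omega_J-\omega_I|^2\lesssim\dist(I,J)/B$, they contribute $O(\delta_r)$. Let $J_1\supset\dots\supset J_g$ be the strict ancestors of $I$ in $\cB_r$, so that $g\le2B$. By telescoping, their contribution is
\[
\frac{\ii}{\sqrt B}\sum_{s=1}^g\pm\xi_{J_s}\omega_{J_s}\sum_{t\le s}\xi_{J_t}f_{J_t},
\]
where the signs $\pm$ are not random. The terms with $t<s$ form a martingale sum, with second moment $O(B^{-1}\sum_tf_{J_t}^2\dist(I,J_t))=O(\delta_r)$. The terms with $t=s$ add up to $O(B^{-1/2}\sum_s|f_{J_s}|)$. This is $O(\delta_r^{1/2})$, by the Cauchy--Schwarz inequality and $\sum_{d\le2B}d^{-1/2}\lesssim\sqrt B$.

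What remains of \eqref{split} is $\alpha_a\sqrt B\re(\ii^a\omega_I)S_r+O(\rho)$. Since $|\omega_I|\ge1$, we have $|\re(\ii^a\omega_I)|\ge1/2$ for $a=0$ or $a=1$. This proves \eqref{walk}.

{\bf Step 3:} The partition.

Give each round $r<r_1$ of index $m$ the mass $\delta_r+\sum_{\cB_{r+1}\setminus\cB_r}f_J^2$. By \eqref{balls} and a geometric sum in $r$, the total mass is $O(H_{r_1})=O(4^m\rho^2)$. Let $\zeta>0$ be a small constant. Cut the rounds of index $m$ greedily into $O(1/\zeta)$ intervals, each of which is a single round or has mass at most $\zeta4^m\rho^2$. Keep $r_1$ as a single round.

Step 1 covers the single rounds. Consider another part, with first round $r_0$. By \eqref{pz}, $|S_{r_0}|\ge2^{m-1}\rho$ with probability at least $c$. By Doob's inequality and \eqref{walk}, with maxima over the part,
\[
\E\max_r|S_r-S_{r_0}|^2+\E\max_re_r^2\lesssim\zeta4^m\rho^2 .
\]
For small $\zeta$, Chebyshev's inequality and \eqref{walk} now give \eqref{large} with probability at least $c/2$.
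\end{proof}

\subsection{The optimal error}

\begin{theorem}\label{main}
Let $0\le j<k$ be integers, and let $1\le p\le2$, $p\le q<\infty$ and $\sigma>0$. For all $L=MN\ge2$, the minimax errors of random groupings and of random nonadaptive linear measurements satisfy
\[
\cR_{\rm grp}\asymp\cR_{\rm lin}\asymp\Psi ,
\]
with $\Psi$ given by \eqref{rate}.
\end{theorem}

\begin{proof}
By Theorem \ref{lower}, it remains to bound $\cR_{\rm grp}$ from above. We may assume that $\Psi$ is smaller than a suitable constant, since otherwise $\widehat f=0$ suffices.

Let $K=2^{l_0}$ be the largest power of two with $K\le2^{-k-3}\Psi^{-1/(k-j)}$, and put $\rho=K^{-k-1}$. Then $K$ is large, and
\[
\Psi\asymp K^{-(k-j)},\qquad K\le2^{-k}M_1,\qquad (LM)^{-1/2}\le(LK)^{-1/2}\le\rho .
\]
Put $l_1=\lceil l_0(k-j)/\mu\rceil$, and let $\Lambda$ be the smallest power of $Q$ exceeding $l_1$. Thus $\Lambda\asymp\log K$. For a level $l$ we write $n=2^l$ and $u=l-l_0$.

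{\bf Step 1:} The grouping.

Define $n_*=2^{l_*}$ by $n_*^{-\beta}=(\log L/(LM))^{1/2}$, and put
\[
w_l=c_0\big[(1+u)^{-2}+(1+|l-l_*|)^{-2}+\Lambda^{-1}\big],\qquad l_0\le l\le l_1 .
\]
For each of these levels with $n>2^{-k}M_1$, take a sketch of weight $w_l$ of the $\psi_I$.

In the critical case, also take independent tournaments $z=1,\dots,\Lambda$. For each $z$ and each level $l\le l_1$ with $u\ge\Lambda^{1/3}/2$, take a sketch of weight $c_0/(\Lambda z^2)$ of the $g_U$ of that tournament.

By \eqref{budget}, the absolute values of all the resulting functions add up to $O(bc_0)$. Their number is $O(bc_0M+b\Lambda^2)$. So Lemma \ref{realize} applies when $c_0$ is small, and it defines our grouping. The constants are chosen in this order: $b$ large, $c_0$ small, and then a large threshold constant $\Theta$.

{\bf Step 2:} The estimates of the coefficients.

For $n\le2^{-k}M_1$, Lemma \ref{realize}(1) gives Gaussian estimates $\widetilde c_I$ with bias and standard deviation $O((Ln)^{-1/2})$. It also gives $P_{[0,1]}y$ with error $O(L^{-1/2})$. For larger $n$ we use Lemma \ref{sketch}.

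Fix $\theta_0\in(0,\beta)$ with $\Delta(\theta_0)>0$. Put $\epsilon_0=\frac12\min(1,\beta-\theta_0)$ and
\[
\tau_l=(Ln)^{-1/2}+w_l^{-1}(LM)^{-1/2}+\rho2^{-\theta_0u}.
\]
The sketch of level $l$ has $\gtrsim K(1+u)^{-2}$ classes, and $\sum_{\D_l}|c_I|^p\lesssim K\rho^p2^{-\beta pu}$. Hence, for $l_0\le l\le l_1$ and $t\ge1$,
\begin{equation}\label{tail}
\Pb(|\widetilde c_I-c_I|>t\tau_l)\lesssim e^{-ct^2}+t^{-b}2^{-\epsilon_0bu}.
\end{equation}
For $b>2q$, it follows that the error has norm $O(\tau_l)$ in $L^{2q}(\Pb)$.

We define $\widehat f$ by inserting estimates $\widehat c_I$ in \eqref{expansion}. By Minkowski's inequality,
\[
\E\|\widehat f-y^{(j)}\|_q\lesssim L^{-1/2}+\cN(\epsilon),\qquad\epsilon_I=(\E|\widehat c_I-c_I|^q)^{1/q}.
\]
Take $\widehat c_I=\widetilde c_I$ for $l<l_0$, and $\widehat c_I=0$ for $l>l_1$. These levels contribute $O(K^{j+1/2}L^{-1/2}+2^{-\mu l_1})=O(\Psi)$. From now on $l_0\le l\le l_1$.

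The \emph{threshold rule} keeps $\widetilde c_I$ if $|\widetilde c_I|>T_l:=\Theta\sqrt{1+u}\,\tau_l$, and replaces it by zero otherwise. Its error is always at most $|\widetilde c_I-c_I|+T_l$. If $|c_I|\le T_l/2$, it keeps $\widetilde c_I$ only when $|\widetilde c_I-c_I|>T_l/2$. For large $b$ and $\Theta$, \eqref{tail} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{threshold}
\epsilon_I\lesssim\min\{E(I),T_l\}+\tau_l2^{-(j+2)u}.
\end{equation}
Since $\tau_l\lesssim(1+u)^2\rho$, the last term contributes $O(\rho K^{j+1})=O(\Psi)$ to $\cN$.

{\bf Step 3:} The case $\Delta(0)\ne0$.

Use the threshold rule. We treat the three terms of $T_l$ separately, with a small constant $\eta>0$.

The third term is $O(\rho(K/n)^{\theta_0-\eta})$, so Lemma \ref{sum}(1) applies.

The first term is $O(\rho(K/n)^{1/2-\eta})$. This suffices if $\Delta(1/2)>0$. Otherwise we bound it by $C(\log L/L)^{1/2}n^{-1/2}$, and Lemma \ref{sum}(2) gives the third term of $\Psi$.

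The second term is $O(\rho(n/K)^\eta)$. This suffices if $\Delta(0)>0$. If $\Delta(0)<0$, we bound it by $Cn_*^{-\beta}[(n/n_*)^\eta+(n_*/n)^\eta]$. Lemma \ref{sum}(2) with $\theta=\mp\eta$ gives $O(n_*^{-\mu})$, which is the fourth term of $\Psi$.

{\bf Step 4:} The case $\Delta(0)=0$.

Now $\Lambda(LM)^{-1/2}\lesssim\rho$, because $\kappa=2$. Thus $\tau_l\lesssim\rho$ on all levels, and $T_l\lesssim\rho$ for $u\le\Lambda^{1/3}$. On the latter levels use the threshold rule. By \eqref{threshold} and Lemma \ref{sum}(2), they contribute $O(\rho^{\mu/\beta})=O(\Psi)$.

Let $u>\Lambda^{1/3}$, and consider the rounds with $8B_r\le u$. The witnesses of $I$ have levels at least $l_0+u/2$, so they have been sketched. Say that $I$ \emph{passes} round $r$ if
\begin{equation}\label{test}
|\widetilde c_I|>\Theta\rho\sqrt{B_r}\qquad\text{or}\qquad|\widetilde X_U|>\Theta z^3\rho\sqrt{B_r}
\end{equation}
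for some tournament $z$ and some witness $U$ in round $r$ of that tournament. Put $\widehat c_I=\widetilde c_I$ if $I$ passes all these rounds, and $\widehat c_I=0$ otherwise.

We apply Lemma \ref{sketch} conditionally on the tournaments. On a sketched level $l_0+u'$ we have $2^{u'}\ge\Lambda^6$, since $K$ is large. The sketch has at least $c_0K\Lambda^{-3}$ classes, and $\sum_U|X_U|^p\lesssim K\rho^p2^{-u'}$ by \eqref{XU}. Hence, for $t\ge1$,
\[
\Pb(|\widetilde X_U-X_U|>tz^2\rho)\lesssim e^{-ct^2}+t^{-b}2^{-bu'/2}.
\]
Let $\Omega_r$ be the event that some estimate in \eqref{test} errs by more than half of its threshold. Sum over $z$ and the witnesses, and use \eqref{tail}. For large $\Theta$ we get
\begin{equation}\label{omega}
\Pb(\Omega_r)\lesssim2^{-\epsilon_0bB_r}.
\end{equation}

\emph{The error when $I$ is kept.} Let $\ell(I)$ be the number of dyadic intervals $J\supset I$ of level at least $l_0$ with $E(J)\le\rho$. If $\ell(I)\ge16Q$, choose $r$ with $\ell(I)/(16Q)<B_r\le\ell(I)/16$. This round is tested. By \eqref{XU}, $c_I$ and the $X_U$ of all its witnesses are $O(\rho)$. So $I$ can be kept only on $\Omega_r$. Take $b$ with $\epsilon_0b\ge32qQ(j+2)$. By the Cauchy--Schwarz inequality, the contribution to $\epsilon_I$ is then $O(\rho2^{-(j+2)\ell(I)})$. This bound also holds for $\ell(I)<16Q$.

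\emph{The error when $I$ is discarded.} Write $|c_I|=\lambda\rho$. If $\lambda\le C$, this error is $O(\min\{E(I),\rho\})$. Let $\lambda$ be large. By \eqref{tail}, $I$ passes all rounds with $\Theta\sqrt{B_r}\le\lambda/2$, except with probability $O(\lambda^{-q})$.

Let $\mathcal S$ be the set of the other tested rounds, and suppose that it is nonempty. Then $\lambda\lesssim\sqrt\Lambda$. If some $r\in\mathcal S$ is not regular, we use the bound $|c_I|\lesssim\rho\sqrt{B_r}$.

Otherwise apply Lemma \ref{witness}. By \eqref{omega}, $\sum_{r\in\mathcal S}\Pb(\Omega_r)\lesssim\lambda^{-q}$. Outside these events, $I$ passes every round in a part of index $m$ as soon as \eqref{large} holds in one tournament with $2\Theta z^3\le c2^m$. The tournaments are independent, and there are at most $R$ parts. So the probability that this fails for some part is at most
\[
C\sum_{2^m\ge c\lambda}\exp(-c2^{m/3})+Re^{-c\Lambda}\lesssim\lambda^{-q}.
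\]
In this case, and also when $\mathcal S$ is empty, discarding $I$ contributes $O(\rho)$ to $\epsilon_I$. Moreover $\rho\lesssim E(I)$.

Altogether,
\begin{equation}\label{final}
\epsilon_I\lesssim\min\{E(I),\rho\}+\rho2^{-(j+2)\ell(I)}+\rho\sum_r\sqrt{B_r}\,1_{\{r\text{ is tested and not regular for }I\}} .
\end{equation}
By Lemma \ref{sum}(2), the first term contributes $O(\rho^{1-p/q})=O(\Psi)$. The same lemma gives
\begin{equation}\label{count}
\cN(1_{\{E(I)>t\}})\lesssim t^{-p/q}\qquad(t>0).
\end{equation}
For the second term, summing a geometric series gives, at each point $x$,
\[
\sum_{I\ni x}|I|^{-j-1}2^{-(j+2)\ell(I)}\lesssim K^{j+1}+\sum_{I\ni x,\ E(I)>\rho}|I|^{-j-1}.
\]
By \eqref{count}, this term also contributes $O(\Psi)$.

Finally, if $r$ is not regular for $I$, then $I$ has depth less than $4B_r$ in an interval $U^*$ with $E(U^*)>2^{(A-2)B_r}\rho$. By \eqref{count}, the third term of \eqref{final} contributes at most
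\[
C\rho^{1-p/q}\sum_r\sqrt{B_r}\;2^{4(j+1)B_r-(A-2)B_rp/q}.
\]
The series converges, because $p/q=(j+1)/(k+1)$ and $A-2>4(k+1)$.
\end{proof}

\begin{remark}\label{choice}
Taking $M=L$ gives the rate of the full data. Comparing the terms of \eqref{rate} shows that this rate is kept if and only if $M\gtrsim M^*$, where
\[
M^*=\begin{cases}
L^{\frac1{2k+1}},& \frac pq>\frac{j+1}{k+1},\\[3pt]
L^{\frac1{2k+1}}\log^2L,& \frac pq=\frac{j+1}{k+1},\\[3pt]
L^{\frac{2\beta(k-j)}{\mu(2k+1)}-1}\log L,&\frac{2j+1}{2k+1}<\frac pq<\frac{j+1}{k+1},\\[3pt]
(L/\log L)^{\frac1{2\beta-1}},&\frac pq\le\frac{2j+1}{2k+1}.
\end{cases}
\]
In the first three cases, Theorem \ref{lower} shows that consecutive groups need $M\gtrsim L^{(k-j)/(\mu(2k+1))}$. This exceeds $M^*$ by a power of $L$ whenever $p<q$.
\end{remark}

\begin{remark}
For $p=1$ the proofs apply unchanged when $y^{(k)}$ is a finite measure. One reads $\|y^{(k)}\|_{L^1(I)}$ and the variation in \eqref{taylor} on the interior of $I$, and takes one-sided limits as the values of $y$. So $k=p=1$ covers functions of bounded variation, including those with jumps.
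\end{remark}

\section{\bf Algorithm}

We summarize the method for $k=p=1$, $j=0$, $q=2$. Here $P_Iy$ is the average of $y$ on $I$, and \eqref{expansion} is the Haar expansion. Theorem \ref{main} reads
\[
\cR_{\rm grp}^2\asymp\frac1{M^2}+\frac{\log L}{\sqrt{LM}}+L^{-2/3}.
\]
\begin{enumerate}
\item Before the data arrive, draw the tournaments and the sketches. Round them to $M$ groups of size $N$ by Lemma \ref{realize}.
\item Add each sample to the sum of its group, and store the $M$ means.
\item Compute the $\widetilde c_I$ and $\widetilde X_U$ from the means by linear combinations and medians.
\item Keep the coefficients of levels below $l_0$. Use the threshold rule up to level $l_0+\Lambda^{1/3}$, and the tests \eqref{test} from there up to $l_1$. Sum the resulting Haar series.
\end{enumerate}

\section{\bf Examples}

The table evaluates Remark \ref{choice} and Theorem \ref{lower} in six cases. All entries are orders of magnitude.

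\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc}
\hline
$(k,j,p,q)$ & error with full data & optimal $M$ & consecutive groups need at least\\
\hline
$(2,1,2,2)$ & $L^{-1/5}$ & $L^{1/5}$ & $L^{1/5}$\\
$(2,1,2,3)$ & $L^{-1/5}$ & $L^{1/5}\log^2L$ & $L^{6/25}$\\
$(1,0,1,2)$ & $L^{-1/3}$ & $L^{1/3}\log^2L$ & $L^{2/3}$\\
$(2,0,1,2)$ & $L^{-2/5}$ & $L^{1/5}$ & $L^{4/15}$\\
$(2,0,1,4)$ & $L^{-2/5}$ & $L^{7/25}\log L$ & $L^{8/25}$\\
$(2,1,1,2)$ & $(\log L/L)^{1/6}$ & $(L/\log L)^{1/3}$ & $(L/\log L)^{1/3}$\\
\hline
\end{tabular}
\end{center}

The first row is the case computed in \cite{czz}, where consecutive groups are already optimal. The second row shows that this fails on the same class when the error of the derivative is measured in $L^3$.

These results concern orders of magnitude. The constants in the critical case are large, and we make no claim about performance at moderate $L$. The number $M$ counts the stored means and does not include the description of the grouping. Our groupings are random and depend on the class and the loss. The optimal order for a single deterministic grouping is not determined here.

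\end{document}
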